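# EXACT WORST-CASE CONVERGENCE OF LMS AND NLMS ALGORITHMS WITH MARKOV INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper extends the $N^2\times N^2$ eigenvalue test for mean square convergence of LMS and NLMS to dependent inputs. The input is any function of a stationary Markov chain. Only its marginal law, with finite fourth moment for LMS, and a bound on the one-step correlations of the chain are known. We obtain (i) a test of the same size that is necessary and sufficient for exponential convergence over this whole class, together with the exact worst-case rate, (ii) a scalar test for symmetric inputs, (iii) for independent inputs, the optimum rate over all gains that depend on the current input, and a sharp $2/3$-power limit on the advantage of LMS over NLMS, and (iv) the minimax tracking gain for symmetric inputs of constant norm.

## INTRODUCTION

The choice of gain in the least mean square (LMS) algorithm and its normalized version (NLMS) usually rests on the assumption that the input vectors are independent. Under this assumption, Hsia [1] reduced mean square convergence of both algorithms to an eigenvalue test, and derived optimum gains for inputs with independent and identically distributed (iid) elements. Later work treated correlated Gaussian elements [2] and general data normalizations [3,4], and compared the speeds of the two algorithms for a special input model [5].

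Two kinds of results are available for dependent inputs. Exact tests exist for finite Markov chains [6] and tapped delay lines [7,8], and an operator criterion exists for geometrically ergodic chains [9]. These require the full law of the process, and their size grows with the state space. Results that use only mixing and moment information [10–12] establish stability for sufficiently small gains, but do not locate the limit. Dependence can matter greatly. Li and Wu [13] recently showed that randomly holding a scalar Gaussian input makes every stationary moment of the LMS error infinite.

Our objective is an exact test that needs only the marginal law and a correlation bound. We show that a randomly held input is the worst case, for every filter length and every gain. The test of [1] is the case of zero correlation.

Comparison with a holding chain is due to León and Perron [14]. It was extended to nonreversible chains in [15,16] and to matrix exponentials in [17]. For a constant correlation bound and bounded positive definite update matrices, the upper bound in our Theorem 1(ii) is essentially the one in these works. LMS, however, loses stability through a negative eigenvalue of its update matrix, which may also be unbounded. We treat such matrices, allow a state-dependent correlation bound, and prove necessity. We also show that the held input maximizes the area under the learning curve, which settles the tracking problem.

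## LMS AND NLMS ALGORITHMS

Let $y_k=x_k^Tw^*$, where $x_k$ has dimension $N\ge2$ and law $\pi$. With $e_k=y_k-x_k^Tw_k$, both algorithms have the form

$$w_{k+1}=w_k+\frac{\alpha(x_k)}{\|x_k\|^2}\,x_ke_k. \tag{1}$$

For LMS $\alpha(x)=\mu\|x\|^2$ with $\mu>0$, and for NLMS $\alpha(x)$ is a constant $\alpha$. We allow any measurable gain $\alpha(\cdot)$. Throughout, $x\ne0$ almost surely and $E\alpha(x)^2<\infty$.

Put

$$u=x/\|x\|,\qquad a=1-\alpha(x),\qquad A=I-\alpha(x)uu^T.$$

The error $\varepsilon_n=w_n-w^*$ equals $\Phi_n\varepsilon_0$, where $\Phi_n=A_{n-1}\cdots A_0$. Define the learning curve and the convergence rate by

$$c_n=E\|\Phi_n\|_F^2,\qquad \text{rate}=\limsup_{n\to\infty}c_n^{1/n}. \tag{2}$$

We call the algorithm *convergent* if the rate is less than 1. For independent inputs this is equivalent to $c_n\to0$.

Give $N\times N$ matrices the inner product $\langle V,W\rangle=\operatorname{tr}V^TW$. The symmetric matrix $T=A\otimes A$ represents the map $W\mapsto AWA$. With $U=uu^T$ and $U'=I-U$,

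$$T=\Pi_0+a\Pi_1+a^2\Pi_2,\qquad \|T\|=\max(1,a^2), \tag{3}$$

where $\Pi_0=U'\otimes U'$, $\Pi_1=U\otimes U'+U'\otimes U$ and $\Pi_2=U\otimes U$ are mutually orthogonal projections.

The input is $x_k=f(Z_k)$, where $\{Z_k\}$ is a stationary Markov chain on an arbitrary state space. It need not be reversible. A *profile* is a measurable function $s=s(x)$ with values in $[0,1)$. For real square integrable $F=F(Z_0)$, let

$$r=E(1-s),\qquad \|F\|_s^2=E[sF^2]+\frac1r\big(E[(1-s)F]\big)^2. \tag{4}$$

The class $\mathcal M(\pi,s)$ consists of all inputs with marginal law $\pi$ whose chain satisfies

$$|E[F(Z_0)G(Z_1)]|\le\|F\|_s\|G\|_s\quad\text{for all }F,G. \tag{5}$$

If $s$ is constant, then $\|F\|_s^2=(EF)^2+s\operatorname{Var}F$. In that case (5) says exactly that no functions of two consecutive states have correlation coefficient above $s$. Thus $s=0$ is the independence assumption.

The *held input* keeps its present value $x$ with probability $s(x)$. Otherwise it is redrawn from $\nu(dx)=(1-s(x))\pi(dx)/r$. Its stationary law is $\pi$, and $E[F(x_0)G(x_1)]$ is the inner product associated with (4). It therefore belongs to $\mathcal M(\pi,s)$. We denote its learning curve by $\hat c_n$.

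## CONDITIONS FOR CONVERGENCE

Let $b=\operatorname{ess\,sup}s\|T\|$. For $|g|>b$ define the symmetric $N^2\times N^2$ matrix

$$K(g)=\frac1rE\big[(1-s)^2T(gI-sT)^{-1}\big]=\frac1r\sum_{L\ge1}g^{-L}E\big[(1-s)^2s^{L-1}T^L\big]. \tag{6}$$

The series converges absolutely, because $s^{L-1}\|T\|^L\le b^{L-1}\|T\|$. Put

$$g^*=\inf\{g>b:\lambda_{\max}K(g)\le1\}, \tag{7}$$

with $g^*=\infty$ if $b=\infty$.

**Theorem 1**

(i) Algorithm (1) is convergent for every input in $\mathcal M(\pi,s)$ if and only if $b<1$ and all eigenvalues of

$$K(1)=\frac1rE\big[(1-s)^2T(I-sT)^{-1}\big] \tag{8}$$

are less than 1.

(ii) For every input in $\mathcal M(\pi,s)$, every fixed $\varepsilon_0$ and every $n\ge1$,

$$c_n\le N(g^*)^n,\qquad E\|\varepsilon_n\|^2\le\sqrt N\,(g^*)^n\|\varepsilon_0\|^2. \tag{9}$$

The rate of the held input is exactly $g^*$.

The proof uses a standard Perron–Frobenius property.

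**Lemma**

Let $K=\int S_\omega\otimes S_\omega\,dm(\omega)$, where the $S_\omega$ are real symmetric, $m$ is a positive measure, and the integral converges absolutely. Let $K'$ be the same integral with an extra real factor $\theta(\omega)$, $|\theta|\le1$. Then $\|K'\|\le\lambda_{\max}K$, and $\lambda_{\max}K$ has a positive semidefinite eigenmatrix. If $I$ is an eigenmatrix of $K$, its eigenvalue is $\lambda_{\max}K$.

*Proof:* Since $K'$ commutes with transposition, its norm is attained at a unit eigenmatrix $W$ that is symmetric or antisymmetric. Write the Hermitian matrix $W$, or $iW$, as the difference $W_+-W_-$ of its positive and negative parts. Then $|W|=W_++W_-=(W^TW)^{1/2}$ is real and has unit Frobenius norm. All four traces $\operatorname{tr}(W_\pm SW_\pm S)$ are nonnegative, so

$$|\langle W,SWS\rangle|\le\langle|W|,S|W|S\rangle.$$

Integration gives $\|K'\|\le\langle|W|,K|W|\rangle\le\lambda_{\max}K$. For $K'=K$ this shows that $|W|$ is a top eigenmatrix. The last assertion follows because $|W|$ is not orthogonal to $I$. ∎

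*Proof of Theorem 1:* We first prove (9), assuming $g^*<\infty$ and, for the moment, that $T$ is bounded.

Let $H$ be the Hilbert space of square integrable matrix functions of $Z_0$. Let $T$ act pointwise on $H$, and let $QG=E[G(Z_1)\mid Z_0]$. Define $J:H\to H\oplus\mathbb R^{N\times N}$ and its adjoint by

$$JF=\big(\sqrt s\,F,\ r^{-1/2}E[(1-s)F]\big),\qquad J^*(F,W)=\sqrt s\,F+r^{-1/2}(1-s)W.$$

A constant matrix $V$ satisfies $J^*JV=V$ and $\|JV\|=\|V\|_F$.

Apply (5) to each matrix entry and use the Cauchy–Schwarz inequality. This gives $|\langle F,QG\rangle|\le\|JF\|\,\|JG\|$. Hence $Q=J^*CJ$ for an operator $C$ with $\|C\|\le1$, taken to vanish on the orthogonal complement of the range of $J$. Put $B=JTJ^*$. By the Markov property, for constant $V$ and $W$,

$$\langle W,E[\Phi_n^TV\Phi_n]\rangle=\langle W,T(QT)^{n-1}V\rangle_H=\langle JW,B(CB)^{n-1}JV\rangle. \tag{10}$$

We next bound the self-adjoint operator $B$. Fix $g>b$ with $\lambda_{\max}K(g)\le1$. The Lemma and (6) give $\lambda_{\max}K(-g)\le1$ as well. For real $p,y,t$ with $s|t|<g$,

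$$gp^2+\frac{gt}{g-st}\,y^2-t(\sqrt s\,p+y)^2=\frac{\big((g-st)p-t\sqrt s\,y\big)^2}{g-st}\ge0. \tag{11}$$

Use (11) pointwise in an eigenbasis of $\pm T$, with $p$ a coordinate of $F$ and $y$ the corresponding coordinate of $r^{-1/2}(1-s)W$. Summing and taking expectations yields

$$\pm\langle(F,W),B(F,W)\rangle\le g\|F\|_H^2+g\langle W,K(\pm g)W\rangle\le g\|(F,W)\|^2.$$

Therefore

$$\|B\|\le g^*. \tag{12}$$

Now (9) follows from (10) with $V=I$ and either $W=I$ or $W=\varepsilon_0\varepsilon_0^T$.

This argument used only the symmetry of $A$. If $T$ is unbounded, replace $A$ by zero wherever $\|A\|>j$. By the Lemma, $g^*$ does not increase. Monotone convergence as $j\to\infty$ gives (9).

Now consider the held input. The event that no redraw occurs gives

$$\hat c_n\ge E[s^{n-1}\|T\|^n]\ge E(s\|T\|)^n,$$

so its rate is at least $b$. Let $g$ be any number above that rate. Started from $\nu$, the input consists of iid holding periods. Each has a value $x\sim\nu$ and a length $L$ with $P(L=l\mid x)=(1-s)s^{l-1}$. Thus $K(g)=E_\nu[g^{-L}T^L]$.

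Let $\tau_j\ge j$ be the total length of the first $j$ periods. Independence and the inequality $\nu\le\pi/r$ give

$$\|K(g)^j\|=\big\|E_\nu[g^{-\tau_j}\Phi_{\tau_j}\otimes\Phi_{\tau_j}]\big\|\le\frac1r\sum_{n\ge j}g^{-n}\hat c_n\longrightarrow0. \tag{13}$$

Hence $\lambda_{\max}K(g)<1$ and $g\ge g^*$. This completes (ii).

For (i), it remains to decide when $g^*<1$. If $b<1$ and $\lambda_{\max}K(1)<1$, then $g^*<1$ by continuity of $K$. Conversely, suppose $b<g<1$ and $\lambda_{\max}K(g)\le1$. Each weight in the series for $K(1)$ is at most $g$ times the corresponding weight for $K(g)$. The Lemma gives $\lambda_{\max}K(1)\le g<1$. ∎

*Remark 1:* For $s=0$, (8) is $ET$. For LMS, with $R=E[xx^T]$, this is

$$I-\mu(I\otimes R+R\otimes I)+\mu^2E[xx^T\otimes xx^T].$$

We recover Theorem 1 of [1], where the term printed as $2I\otimes R$ should be read in this symmetric form. Replacing $A$ by its $m$-th tensor power gives the corresponding test for moments of order $2m$, provided $E\alpha(x)^{2m}<\infty$.

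*Remark 2:* Nonconstant profiles accommodate unbounded LMS inputs. Let $\{x_k\}$ be a zero-mean stationary Gauss–Markov sequence with $R$ nonsingular. Suppose the canonical correlations of $x_0$ and $x_1$ are at most $\rho$, and choose $0<\rho<s_1<s_0<1$.

After whitening, $Q=OQ'O$. Here $O$ is the Ornstein–Uhlenbeck operator with correlation $\sqrt{\rho/s_1}$, and $Q'$ has norm at most $s_1$ on centered functions. Nelson's inequality [18] states that $\|OF\|_{L^2}\le\|F\|_{L^p}$ for $p=1+\rho/s_1$. With $v=\min(1,L/\|x\|^4)$, Hölder's inequality gives

$$\|F\|_{L^p}^2\le E[vF^2]\,\|1/v\|_{L^{p/(2-p)}}.$$

The last factor tends to 1 as $L\to\infty$. Since $\|F\|_s^2\ge(EF)^2+E[s(F-EF)^2]$ for every profile, the input belongs to $\mathcal M(\pi,s_0v)$ for large $L$.

For this profile, $b\le s_0$ when $\mu^2L\le1$. Dominated convergence gives $(I-K(1))/\mu\to(I\otimes R+R\otimes I)/r$ as $\mu\to0$. So the test admits a nonempty range of gains.

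The held input is extremal in a stronger sense. Let $\mathcal M^+(\pi,s)$ be the larger class in which (5) is replaced by the one-sided autocorrelation bound

$$E[F(Z_0)F(Z_1)]\le\|F\|_s^2\quad\text{for all }F. \tag{14}$$

**Theorem 2**

Suppose that either (a) the input is in $\mathcal M(\pi,s)$, or (b) it is in $\mathcal M^+(\pi,s)$ and $0\le\alpha(x)\le1$. Then

$$\sum_{n\ge1}z^nc_n\le\sum_{n\ge1}z^n\hat c_n<\infty\qquad(0<z<1/g^*). \tag{15}$$

In particular, $g^*$ is also the exact worst-case rate in case (b). For constant $s$, with $K=K(1/z)$,

$$\sum_{n\ge1}z^n\hat c_n=\frac{\langle I,K(I-K)^{-1}I\rangle}{1-s}. \tag{16}$$

*Proof:* On functions of $x$, $J^*J$ is the transition operator of the held input. Hence, for bounded $T$, $\hat c_n=\langle v,B^nv\rangle$ with $v=JI$.

(a) By truncation and monotone convergence we may assume $T$ bounded. Let $D=zB$, so that $\|D\|<1$. By (10), the left side of (15) is $\langle v,p\rangle$, where $p=D(v+q)$ and $q=Cp$. Since $\|q\|\le\|p\|$,

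$$2\langle v,p\rangle\le2\langle v,D(v+q)\rangle+\|D(v+q)\|^2-\|q\|^2.$$

The right side is a strictly concave quadratic function of $q$. Its gradient vanishes when $(I-D^2)q=D(I+D)v$, that is, at $\hat q=(I-D)^{-1}Dv$. There $D(v+\hat q)=\hat q$, so the maximum is $2\langle v,\hat q\rangle=2\sum_{n\ge1}z^n\hat c_n$.

(b) Here $T$ is bounded and positive semidefinite. Put

$$X=T^{1/2}QT^{1/2},\qquad \hat X=T^{1/2}J^*JT^{1/2},\qquad h=T^{1/2}I.$$

Then $c_{n+1}=\langle h,X^nh\rangle$ and $\hat c_{n+1}=\langle h,\hat X^nh\rangle$. By (14), $\langle F,XF\rangle\le\langle F,\hat XF\rangle$ for all $F$. Also $\|\hat X\|=\|B\|\le g^*$, because the proof of (12) did not involve $Q$.

For $0\le z<1/g^*$, the operator $I-zX$ is thus coercive and invertible. Put $F=(I-zX)^{-1}h$. Then $\langle h,F\rangle\ge\langle F,(I-z\hat X)F\rangle$, and the usual variational formula for an inverse gives

$$\langle h,F\rangle\le2\langle h,F\rangle-\langle F,(I-z\hat X)F\rangle\le\langle h,(I-z\hat X)^{-1}h\rangle.$$

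The function $\langle h,(I-zX)^{-1}h\rangle$ is analytic at every point of $[0,1/g^*)$, and its Taylor coefficients at zero are $c_{n+1}\ge0$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. The series therefore converges on this whole interval, and (15) follows.

Finally, for constant $s$ we have $\nu=\pi$, and a period ends after step $n$ with probability $1-s$, independently of $\Phi_n$. Summing the representation in (13) gives

$$\sum_{j\ge1}K^j=(1-s)\sum_{n\ge1}z^nE[\Phi_n\otimes\Phi_n],$$

which implies (16). ∎

*Remark 3:* A nondegenerate tapped delay line fed by iid samples does not satisfy (5) with a constant $s<1$. It does satisfy (14) with $s=\cos(\pi/(N+1))$. This is Fejér's bound on the lag-one autocorrelation of a sequence that is uncorrelated beyond lag $N-1$. Case (b) thus covers delay lines, although $g^*$ need not be tight for that particular input.

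*Remark 4:* The restriction on the gain in (b) cannot be dropped. Let $N=2$ and let $x_k$ cycle, from a uniform start, through the unit vectors at angles $0,\pi/3,2\pi/3$. This input is in $\mathcal M^+(\pi,0)$. For $\alpha=3/2$ the Lemma gives $g^*=5/8$. In coordinates rotating by $\pi/3$ per step, the update matrix is constant, with trace $1/4$ and determinant $-1/2$. The actual rate is therefore $(1+\sqrt{33})^2/64>0.7$.

## SIMPLIFIED CONVERGENCE CONDITIONS

From now on $s$ is constant. Put $\varphi(t)=(1-s)t/(g-st)$. By (3),

$$K(g)=E[\varphi(1)\Pi_0+\varphi(a)\Pi_1+\varphi(a^2)\Pi_2], \tag{17}$$

and consequently

$$\lambda_{\max}K(g)\ge\frac{\langle I,K(g)I\rangle}N=\Big(1-\frac1N\Big)\varphi(1)+\frac1NE\varphi(a^2). \tag{18}$$

Call $\pi$ *symmetric* if it is invariant under permutations and sign changes of the elements of $x$. Vectors with iid, symmetrically distributed elements have this property.

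**Theorem 3**

(i) Let $\pi$ be symmetric and $M=\operatorname{ess\,sup}\|x\|^2$. LMS is convergent for every input in $\mathcal M(\pi,s)$ if and only if

$$\mu M<1+\frac1{\sqrt s}\qquad\text{and}\qquad E\left[\frac{1-(1-\mu\|x\|^2)^2}{1-s(1-\mu\|x\|^2)^2}\right]>0. \tag{19}$$

The first condition is omitted when $s=0$.

(ii) Let $\pi$ be any law not carried by a proper subspace. NLMS is convergent for every input in $\mathcal M(\pi,s)$ if and only if $0<\alpha<2$.

*Proof:* (i) Symmetry gives $E[uu^T\mid\|x\|]=I/N$. For any gain that depends only on $\|x\|$, $I$ is therefore an eigenmatrix of (17). By the Lemma, equality holds in (18). At $g=1$ we have $\varphi(1)=1$ and $1-\varphi(a^2)=(1-a^2)/(1-sa^2)$. The two conditions of Theorem 1(i) become (19).

(ii) If $0<\alpha<2$, then $b=s$ and

$$I-K(1)=E[(I-T)(I-sT)^{-1}]\succeq\tfrac12E[I-T].$$

By (3), $\langle W,E[I-T]W\rangle=0$ forces $Wu=0$ almost surely, and hence $W=0$. So $I-K(1)$ is positive definite. For all other $\alpha$, $|a|\ge1$ and $\|\varepsilon_n\|$ never decreases. ∎

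*Remark 5:* For $s=0$ and iid elements of variance $\sigma^2$ and kurtosis $\gamma$, (19) is the bound $\mu<2/((N+\gamma-1)\sigma^2)$ of [1]. For bounded inputs, the upper limit of the admissible gains tends to $2/M$ as $s\to1$. If $M=\infty$ and $s>0$, no LMS gain is admissible, in agreement with the example in [13].

## OPTIMUM CONVERGENCE RATE

We write $g^*(s)$ when the dependence on $s$ matters. For independent inputs $g^*(0)=\lambda_{\max}ET$, so the Lemma gives

$$1-g^*(0)=\min_{W\succeq0,\ \|W\|_F=1}E\big[2\alpha(x)\,u^TW^2u-\alpha(x)^2(u^TWu)^2\big]. \tag{20}$$

**Theorem 4**

Let $\pi$ be arbitrary.

(i) For NLMS with $\alpha=1$,

$$1-g^*(s)=(1-s)\big(1-g^*(0)\big). \tag{21}$$

(ii) Every gain satisfies

$$g^*(s)\ge1-\frac{1-s}N. \tag{22}$$

Equality holds if and only if $\alpha(x)=1$ almost surely and $E[uu^T]=I/N$.

(iii) For independent inputs, with $0/0$ read as $0$,

$$\sup_{\alpha(\cdot)}\big(1-g^*(0)\big)=\min_{W\succeq0,\ \|W\|_F=1}E\left[\left(\frac{u^TW^2u}{u^TWu}\right)^2\right]. \tag{23}$$

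*Proof:* (i) Here $a=0$, $b=s$ and $K(g)=(1-s)(g-s)^{-1}ET$. Apply (7).

(ii) For $g>g^*(s)$, (18) implies

$$1\ge\Big(1-\frac1N\Big)\frac{1-s}{g-s}+\frac{1-s}{Ng}Ea^2.$$

Letting $g\downarrow g^*(s)$ gives (22), and shows that equality forces $a=0$. In that case, by (i), equality is equivalent to $\lambda_{\max}ET=1-1/N$. This number is the Rayleigh quotient of $I$. By the Lemma, it is the top eigenvalue exactly when $I$ is an eigenmatrix. Since $(ET)I=I-E[uu^T]$, the assertion follows.

(iii) Substitute $V=W^2$ in (20). Then $V$ ranges over the compact convex set $V\succeq0$, $\operatorname{tr}V=1$. By operator concavity of the square root, $(u^TV^{1/2}u)^2$ is quasiconcave in $V$. It is also continuous, homogeneous of degree one and positive for $V\succ0$, so it is concave. This fact goes back to Wigner and Yanase [19].

The expectation in (20) is thus continuous and convex in $V$, and continuous and concave in $\alpha(\cdot)\in L^2(\pi)$. Under these conditions, Sion's minimax theorem [20] allows the supremum and minimum to be exchanged. For fixed $W$, the integrand vanishes where $Wu=0$. Elsewhere it is maximized by

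$$\alpha=\frac{u^TW^2u}{(u^TWu)^2}.$$

Truncating this gain and using monotone convergence gives (23). ∎

*Remark 6:* The rate $1-1/N$ was obtained in [1] from the approximation $E[uu^T]\approx I/N$. Part (ii) shows that this rate is attained exactly when the approximation is an identity, and that no gain of the form (1) does better.

## INTERRELATIONSHIP BETWEEN LMS AND NLMS GAINS

The following theorem gives conditions under which normalization helps, and measures how much NLMS can lose otherwise. The lower bound in (24) is the familiar randomized Kaczmarz estimate [21].

**Theorem 5**

(i) For any $\pi$, replacing $\alpha(x)$ by $\max(1,E[\alpha(x)\mid u])$ does not increase $g^*(s)$. If $\pi$ is symmetric, NLMS with $\alpha=\mu E\|x\|^2$ has a worst-case rate no larger than that of LMS with gain $\mu$.

(ii) Let $s=0$ and $\lambda=\lambda_{\min}E[uu^T]>0$. Then

$$\lambda\le\sup_{\rm NLMS}(1-g^*)\le4\lambda,\qquad \sup_{\alpha(\cdot)}(1-g^*)\le4\lambda^{2/3}. \tag{24}$$

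For every $0<\lambda\le1/8$ there is an input with $N=2$ for which LMS attains $1-g^*\ge\lambda^{2/3}/2$.

*Proof:* (i) On the range $s\max(1,a^2)<g$, both $\varphi(a)$ and $\varphi(a^2)$ are convex in $a$. Both decrease when a positive $a$ is replaced by 0. The projections in (17) depend only on $u$. By conditional Jensen's inequality, the replacement does not increase $K(g)$ in the semidefinite order. It does not increase $b$ either. For symmetric $\pi$, (18) is an equality for both algorithms, and we apply Jensen's inequality to $E\varphi(a^2)$.

(ii) For $\alpha=1$, the integrand in (20) is at least $u^TW^2u$, which gives the lower bound. Let $v$ be a unit eigenvector for $\lambda$. The choice $W=vv^T$ gives $1-g^*\le2\alpha\lambda$ for NLMS, and only $0<\alpha<2$ need be considered.

Next take $W=vv^T+\eta(I-vv^T)$ with $\eta=\lambda^{1/3}$, and put $t=(u^Tv)^2$. Then $\|W\|_F\ge1$, and

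$$\frac{u^TW^2u}{u^TWu}=\frac{t+\eta^2(1-t)}{t+\eta(1-t)}\le\min(1,t/\eta)+\eta.$$

The square of this ratio is at most $2t/\eta+2\eta^2$. Since $Et=\lambda$, (23) is at most $4\lambda^{2/3}$.

For the example, put $q=\lambda^{2/3}\le1/4$, $t=\sqrt q$ and $m=1/(2\sqrt q)$. Let $x=(1,0)^T$ with probability $1-q$, and let $x=\sqrt m\,(\sqrt{1-t},\pm\sqrt t)^T$ with probability $q/2$ each. The least eigenvalue of $E[uu^T]$ is $qt=\lambda$.

Take $\mu=1$. Averaging a positive semidefinite top eigenmatrix of $ET$ with its reflection in the first axis gives a diagonal top eigenmatrix. It therefore suffices to take $W=\operatorname{diag}(p_1,p_2)$ in (20). The expectation is

$$(1-q)p_1^2+2qm\big((1-t)p_1^2+tp_2^2\big)-qm^2\big((1-t)p_1+tp_2\big)^2,$$

which is at least

$$(1-q-2qm^2)p_1^2+2qmt(1-mt)p_2^2=\big(\tfrac12-q\big)p_1^2+\tfrac q2\,p_2^2\ge\tfrac q2.\qquad∎$$

Thus the advantage of NLMS noted in [1] persists, in the worst case, for symmetric Markov inputs. For general independent inputs, LMS can be faster than every NLMS algorithm by a factor of order $\lambda^{-1/3}$, and by no larger order.

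## NONSTATIONARY OPTIMAL ADJUSTMENT GAIN

Consider the random walk model

$$y_k=x_k^Tw_k^*+n_k,\qquad w_{k+1}^*=w_k^*+\xi_k. \tag{25}$$

The sequences $n_k$ and $\xi_k$ are zero-mean and white, and are independent of each other and of the input. Their covariances are $\sigma_n^2>0$ and $\sigma_\xi^2I$, with $\sigma_\xi>0$. The initial error is fixed.

**Theorem 6**

Let $\pi$ be symmetric with $\|x\|^2=N\sigma^2$ almost surely, as for iid binary elements. Let $0<\alpha=\mu N\sigma^2<2$. Then

$$\max_{\mathcal M(\pi,s)}\ \lim_{k\to\infty}E\|\varepsilon_k\|^2=\frac{\alpha\sigma_n^2}{(2-\alpha)\sigma^2}+\frac{N^2\sigma_\xi^2}{\alpha(2-\alpha)}+N(N-1)\sigma_\xi^2\frac s{1-s}. \tag{26}$$

For every $s$, this is minimized by

$$\alpha^*=\frac2{1+\sqrt{1+4\sigma_n^2/(N^2\sigma^2\sigma_\xi^2)}},\qquad \mu^*=\frac{\alpha^*}{N\sigma^2}. \tag{27}$$

For $\alpha\le1$, and in particular at $\alpha^*$, (26) is also the maximum over $\mathcal M^+(\pi,s)$.

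*Proof:* Theorem 3(ii) gives $g^*<1$, so $\sum c_n<\infty$ by Theorem 2. Iterating the error equation and using stationarity gives

$$\lim_{k\to\infty}E\|\varepsilon_k\|^2=\frac{\alpha^2\sigma_n^2}{N\sigma^2}\sum_{n\ge0}E\|A_n\cdots A_1u_0\|^2+\sigma_\xi^2\sum_{n\ge0}c_n.$$

Since $A_0^2=I-\alpha(2-\alpha)u_0u_0^T$, we have

$$c_n-c_{n+1}=\alpha(2-\alpha)E\|A_n\cdots A_1u_0\|^2.$$

The first sum therefore telescopes to $N/(\alpha(2-\alpha))$.

By Theorem 2 with $z=1$, the second sum is largest for the held input. By symmetry and (18), $K(1)I=\kappa I$ with $1-\kappa=(1-a^2)/(N(1-sa^2))$. Then (16) gives

$$\sum_{n\ge0}\hat c_n=N+\frac{N\kappa}{(1-s)(1-\kappa)}=\frac{N^2}{1-a^2}+\frac{N(N-1)s}{1-s}.$$

This proves (26). Its derivative in $\alpha$ has the sign of $\alpha^2\sigma_n^2-(1-\alpha)N^2\sigma^2\sigma_\xi^2$, whose positive root is (27). ∎

## CONCLUSION

We have extended the eigenvalue test for LMS and NLMS to Markov-driven inputs with a given marginal law and correlation bound, without enlarging the matrix. The test is exact for the class, and one held input attains both the slowest rate and the largest area under the learning curve. An individual input may converge even when the test fails. Tapped delay lines are covered only for normalized gains between 0 and 1. For symmetric inputs of constant norm, worst-case dependence adds a tracking error that does not depend on the gain, so the gain designed under independence is exactly minimax.

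## REFERENCES

[1] T.C. Hsia, "Convergence analysis of LMS and NLMS adaptive algorithms," Proc. IEEE ICASSP, pp. 667-670, 1983.

[2] A. Feuer and E. Weinstein, "Convergence analysis of LMS filters with uncorrelated Gaussian data," IEEE Trans. Acoust., Speech, Signal Process., Vol. 33, 1985.

[3] S.C. Douglas and T.H.-Y. Meng, "Normalized data nonlinearities for LMS adaptation," IEEE Trans. Signal Process., Vol. 42, 1994.

[4] T.Y. Al-Naffouri and A.H. Sayed, "Transient analysis of data-normalized adaptive filters," IEEE Trans. Signal Process., Vol. 51, 2003.

[5] D.T.M. Slock, "On the convergence behavior of the LMS and the normalized LMS algorithms," IEEE Trans. Signal Process., Vol. 41, 1993.

[6] O.L.V. Costa and M.D. Fragoso, "Stability results for discrete-time linear systems with Markovian jumping parameters," J. Math. Anal. Appl., Vol. 179, 1993.

[7] S. Florian and A. Feuer, "Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case)," IEEE Trans. Acoust., Speech, Signal Process., Vol. 34, 1986.

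[8] S.C. Douglas and W. Pan, "Exact expectation analysis of the LMS adaptive filter," IEEE Trans. Signal Process., Vol. 43, 1995.

[9] J. Huang, I. Kontoyiannis, and S.P. Meyn, "The ODE method and spectral theory of Markov operators," in Stochastic Theory and Control, Springer, 2002.

[10] L. Guo, L. Ljung, and G.-J. Wang, "Necessary and sufficient conditions for stability of LMS," IEEE Trans. Automat. Contr., Vol. 42, 1997.

[11] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," Proc. COLT, 2019.

[12] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, and H.-T. Wai, "On the stability of random matrix product with Markovian noise: application to linear stochastic approximation and TD learning," Proc. COLT, 2021.

[13] X. Li and W.B. Wu, "Gaussian limits for SGD without stationary moments," arXiv:2610.05599, 2026.

[14] C.A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," Ann. Appl. Probab., Vol. 14, 2004.

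[15] B. Miasojedow, "Hoeffding's inequalities for geometrically ergodic Markov chains on general state space," Statist. Probab. Lett., Vol. 87, 2014.

[16] J. Fan, B. Jiang, and Q. Sun, "Hoeffding's inequality for general Markov chains and its applications to statistical learning," J. Mach. Learn. Res., Vol. 22, 2021.

[17] J. Neeman, B. Shi, and R. Ward, "Concentration inequalities for sums of Markov-dependent random matrices," Inf. Inference, Vol. 13, 2024.

[18] E. Nelson, "The free Markoff field," J. Funct. Anal., Vol. 12, 1973.

[19] E.P. Wigner and M.M. Yanase, "Information contents of distributions," Proc. Nat. Acad. Sci. USA, Vol. 49, 1963.

[20] M. Sion, "On general minimax theorems," Pacific J. Math., Vol. 8, 1958.

[21] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," J. Fourier Anal. Appl., Vol. 15, 2009.
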